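\documentclass{article}

\usepackage{times}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{theorem}{section}

\newcommand\EE{\mathbb E}
\newcommand\RR{\mathbb R}
\newcommand\PP{\mathbb P}
\newcommand\QQ{\mathbb Q}
\newcommand\cF{\mathcal F}
\newcommand\cG{\mathcal G}
\newcommand\cH{\mathcal H}
\newcommand\cK{\mathcal K}
\newcommand\cM{\mathcal M}
\newcommand\cU{\mathcal U}
\newcommand\cD{\mathcal D}
\newcommand\cE{\mathcal E}
\def\bone{\mathbf{1}}

\begin{document}

\title{Forward investment performance and measure-valued martingales: a Widder theorem for path-dependent preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

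\begin{abstract}
This paper describes forward investment performance processes whose marginal utility may depend on the whole history of a stochastic factor. The market is driven by a Brownian motion, it may be incomplete, and its coefficients are adapted to the factor. No Markov or ergodic structure is imposed. Apart from integrability, we assume only that some portfolio with no exposure to the factor has a Sharpe ratio bounded away from zero. We prove that the processes with relative risk tolerance in a compact interval $K\subset(0,\infty)$, identified by their marginal utilities, correspond one-to-one to the martingales of the factor filtration with values in the nonzero finite measures on $K$. This extends Widder's theorem to a problem that is both path-dependent and nonlinear. Every process in this class has nonincreasing relative risk aversion and satisfies a turnpike theorem with rate $t^{-1/2}$. In complete markets it is given by an explicit integral. In incomplete markets it is obtained as a limit from concave programs with finite horizons.
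\end{abstract}

{\bf Keywords:} {\small Forward performance process, state-dependent utility, incomplete market, Widder's theorem, measure-valued martingale, turnpike.}

\section{Introduction}

Expected utility theory tells an investor how to trade until a fixed date, at which her utility function is specified. If that date is not known, she needs a utility function for every date, and all these functions have to recommend the same strategy. Such families, called \emph{forward investment performance processes}, were introduced by Henderson and Hobson \cite{HH} and by Musiela and Zariphopoulou \cite{MZ09}. They obey the dynamic programming principle but have no terminal condition. The equations that govern them must therefore be solved in the ill-posed direction of time, and the basic problem of the theory is to find out what the solutions are.

The answer depends on the information that preferences are allowed to use. Processes with zero volatility are rigid: by Widder's theorem \cite{Widder}, each is determined by a measure on the set of risk tolerances (see \cite{BRT}, \cite{MZ10}). Processes with unrestricted volatility are so flexible that, subject to regularity, any initial utility can be combined with any monotone family of wealth processes (see \cite{EKM}). Nadtochiy and Tehranchi \cite{NT} proposed an intermediate point of view. One first names the \emph{stochastic factor} on which preferences depend, and then looks for all criteria compatible with it. They pursued this program for functions of the current value of a diffusion, in the cases where the Hamilton--Jacobi--Bellman (HJB) equation can be made linear.

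Here, we allow preferences to depend on the entire past of the factor, and we do not need linearity. We make two substantial assumptions. The relative risk tolerance stays in a compact interval $K\subset(0,\infty)$, and some portfolio with no exposure to the factor has a Sharpe ratio bounded away from zero. The conclusion is that {\bf Widder's measure is replaced by a measure-valued martingale}. Every criterion has such a martingale, the martingale determines the criterion, and every martingale occurs.

\subsection{Forward investment performance process: formal definition}

Let $W$ be the coordinate process on $C([0,\infty);\RR^d)$, with Wiener measure $\PP$ and filtration $\mathbb F=(\cF_t)$. Filtrations are augmented by the $\PP$-null sets of finite horizons only. Thus, every positive martingale starting from one is the density process of a probability measure on $\cF_\infty$ (cf. \cite{NN}).

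The interest rate is zero, and the risky prices are It\^o processes. Let $\Pi_t$ be the orthogonal projection of $\RR^d$ onto the span of their volatility vectors, and let $\lambda_t=\Pi_t\lambda_t$ be the market price of risk. A \emph{wealth process} is a solution of
\[
dX_t=X_t\,p_t^T(\lambda_t\,dt+dW_t),\qquad X_0>0,
\]
where the portfolio volatility $p=\Pi p$ is progressively measurable and locally square integrable.

\begin{definition}\label{def:FPP}
An adapted random function $U_t(x)$, $t\ge0$, $x>0$, is a forward performance process if:

i) each $U_t$ is increasing and concave;

ii) $U_t(X_t)$ is a supermartingale for every wealth process $X$, its expectation being allowed to equal $-\infty$;

iii) for every $x>0$, there is a wealth process $X$ with $X_0=x$ such that $U_t(X_t)$ is a martingale.
\end{definition}

Regular forward performance processes solve the fully nonlinear stochastic PDE of \cite{MZspde}. We work directly with the definition and do not require that regularity.

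\subsection{Representation of forward performance processes}

The representation in \cite{NT} rests on the description of minimal solutions of linear parabolic equations by Kor\'anyi and Taylor \cite{KT}, together with Choquet's theorem. It was developed further, for power utilities and a special correlation structure, in \cite{ASS}, where the description of all forward performance processes is again posed as an open problem. Homothetic criteria in incomplete markets are studied in \cite{Zitkovic}, \cite{CM} and \cite{LZ}, and asymptotic expansions for the nonlinear equation are given in \cite{SSZ}. The closest setting to ours is that of Avanesyan and Sircar \cite{AS}. They consider criteria adapted to the filtration of a factor, within a family of power mixtures whose components share one optimal portfolio. El Karoui and Mrad \cite{EKM} represent a general regular criterion by its flows of optimal wealths and state prices, but this does not tell which flows produce preferences adapted to a given factor. To our knowledge, no classification was available for non-homothetic, path-dependent criteria of this kind.

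Our main result, Theorem \ref{th:main}, gives such a classification under the two assumptions above and an integrability condition. Its parameter has a direct meaning. We show in Theorem \ref{th:turnpike} that the investor's risk tolerance converges to a random limit $\Theta$, under the measure that weighs each scenario by the present value of her optimal wealth. The martingale $\mu_t(d\theta)$ records how this value is distributed over the histories of the factor and the values of $\Theta$. Theorem \ref{th:factor} adds a uniqueness result for the factor form of \cite{NT}. The assumption on the market cannot simply be dropped (Subsection \ref{subse:fail}). It is not needed in \cite{BRT}, \cite{MZ10} and \cite{NT}, which deal with smaller classes of preferences and also allow unbounded risk tolerance.

Several of our tools come from earlier work. The change of measure that makes primal and dual perturbations orthogonal is taken from Kramkov and S\^irbu \cite{KS06}. The exchange of a drift for a change of num\'eraire appears in Mostovyi and S\^irbu \cite{MS}. Measures of the same type are used for turnpike theorems in \cite{GKRX}. Our concave programs are versions of the Eisenberg--Gale program for homothetic agents with fixed budgets \cite{Eisenberg}. The main new step, Proposition \ref{prop:stability}, takes the place of Choquet's theorem.

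In Section \ref{se:model}, we specify the model and restate the problem in terms of wealths and state prices. Section \ref{se:widder} contains the main results, and Section \ref{se:examples} gives examples. Standard facts are recalled in Appendix A, and two technical proofs are given in Appendix B.

\section{Forward performance processes generated by a factor}\label{se:model}

\subsection{Stochastic factor model}

Split the coordinates of the Brownian motion as $W=(B,B^\perp)$, and write $\lambda=(\lambda^B,\lambda^\perp)$ accordingly. The filtration $\mathbb G=(\cG_t)$ of $B$ is the information carried by the factor. The following assumption is in force throughout, except in Subsection \ref{subse:fail}.

\begin{assumption}\label{as:market}
(A1) The processes $\Pi$ and $\lambda$ are $\mathbb G$-progressively measurable, $\EE\int_0^t\|\lambda_s\|^2ds<\infty$ for all $t$, and the stochastic exponential $\cE(c\int\lambda^TdW)$ is a martingale for every $c\in\RR$.

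(A2) There is a bounded $\mathbb G$-progressively measurable process $e=\Pi e$, whose $B$-coordinates vanish, such that $e^T\lambda=1$.
\end{assumption}

The integrability in (A1) holds if $\lambda$ is bounded. Condition (A2) holds if one stock is uncorrelated with the factor and has a Sharpe ratio bounded away from zero. It also holds if $B$ is scalar and two stocks, with Sharpe ratios $\lambda_i$ and correlations $\rho_i$ with $B$, keep $|\rho_2\lambda_1-\rho_1\lambda_2|$ bounded away from zero. The coefficients may depend on the past of $B$ in any way.

We denote the cumulative return of the portfolio $e$, its time average, and its long-run average by
\[
R_t=t+\int_0^te_s^TdW_s,\qquad \Theta_t=R_t/t,\qquad \Theta=\limsup_{j\to\infty}\Theta_{2^j}.
\]
Under $\PP$, we have $\Theta=1$. The measures that matter below are, in general, singular with respect to $\PP$ on $\cF_\infty$.

Fix $K=[\alpha,\beta]$, with $0<\alpha<\beta<\infty$.

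\begin{definition}
The set $\cU$ consists of all forward performance processes such that $U_t$ is continuously differentiable, $\partial_xU_t(x)$ is positive and $\cG_t$-measurable, and
\[
(x/y)^{1/\alpha}\le \partial_xU_t(y)/\partial_xU_t(x)\le (x/y)^{1/\beta},\qquad 0<x\le y.
\]
Two processes are identified if, for each $t$, their marginal utilities coincide almost surely.
\end{definition}

For smooth $U_t$, the inequalities say that the relative risk tolerance $-\partial_xU_t/(x\,\partial^2_xU_t)$ belongs to $K$.

\subsection{Optimal pairs}

A \emph{deflator} is a solution of $dZ_t=-Z_t\eta_t^TdW_t$, with $Z_0>0$ and $\Pi\eta=\lambda$. The deflator with $\eta=\lambda$ and initial value one is denoted by $Z^\circ$. The product of a wealth process and a deflator is a positive local martingale, hence a supermartingale. We call $(X,Z)$ an \emph{optimal pair} if $XZ$ is a true martingale. For such a pair, we set
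\[
\ell=\log X,\qquad \xi=-\log Z,\qquad \frac{d\QQ}{d\PP}\Big|_{\cF_t}=\frac{X_tZ_t}{X_0Z_0}.
\]
Primes and superscripts on a pair are inherited by $p,\eta,\ell,\xi$ and $\QQ$. Any two optimal pairs satisfy
\begin{equation}\label{eq:cross}
\EE\left[(X'_t-X_t)(Z_t-Z'_t)\right]\le (X'_0-X_0)(Z_0-Z'_0).
\end{equation}

We say that a subset of the $(\xi,\ell)$-plane \emph{has slopes in $K$} if any two of its points satisfy $\ell'-\ell=\theta(\xi'-\xi)$ for some $\theta\in K$. The same term is applied to a function through its graph. For $U\in\cU$, the function
\begin{equation}\label{eq:phi}
\phi_t(k)=\log I_t(e^{-k}),\qquad I_t=(\partial_xU_t)^{-1},
\end{equation}
has slopes in $K$. Its derivative is the relative risk tolerance.

\begin{definition}
The set $\cH$ consists of all families of $\cG_t$-measurable random functions $\phi_t:\RR\to\RR$, with slopes in $K$, having the following property. For every $h\in\RR$, there is an optimal pair $(X^h,Z^h)$ with $\xi^h_0=h$ and $\ell^h_t=\phi_t(\xi^h_t)$ almost surely, for each $t$. Modifications are identified.
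\end{definition}

For two pairs on the graph of $\phi$, the product in (\ref{eq:cross}) is positive unless they coincide at time $t$. Hence $(X^h,Z^h)$ is unique. We call the pair with $h=0$ the \emph{base pair} and omit its superscript. Since $(X^h,e^hZ^h)$ is the base pair of $\phi(\cdot+h)\in\cH$, whatever we prove for base pairs holds for all $h$.

The next lemma shows that the pairs started at time zero fill the graph at later times.

\begin{lemma}\label{le:dense}
Let $(X^h,Z^h)$, $h\in\RR$, be optimal pairs with $\xi_0^h=h$. Suppose that the points $(\xi^h,\ell^h)$ with rational $h$ have slopes in $K$ at time zero and, almost surely, at time $t$. Then the values $\xi^h_t$ with rational $h$ are almost surely dense in $\RR$.
\end{lemma}

\begin{proof}
The bounds $\EE Z^h_t\le e^{-h}$ and $\EE[X_t^hZ^\circ_t]\le X^h_0$ show that $\xi^h_t\to\pm\infty$ in probability, as $h\to\pm\infty$ along the integers. For an integer $m$ and a rational partition $(h_i)$ of $[-m,m]$, consider
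\[
\sum_i\big(X_t^{h_{i+1}}-X_t^{h_i}\big)\big(Z_t^{h_i}-Z_t^{h_{i+1}}\big).
\]
The terms are nonnegative, and, by (\ref{eq:cross}), the expectation of the sum tends to zero with the mesh. If an interval between $\xi_t^{-m}$ and $\xi^m_t$ contains none of the values $\xi_t^h$, then some step of every partition crosses it, and the sums stay bounded away from zero. This event therefore has probability zero.
\end{proof}

The following is a version of the description by flows in \cite{EKM}. Its proof is given in Appendix B.

\begin{proposition}\label{prop:equiv}
Formula (\ref{eq:phi}) defines a bijection from $\cU$ onto $\cH$. The processes $X^h$ are the optimal wealth processes of $U$.
\end{proposition}

\subsection{Comparison of two optimal pairs}

Given two optimal pairs, put $a=\ell'-\ell$ and $b=\xi'-\xi$. Under $\QQ$, the process $W^\QQ=W-\int(p-\eta)dt$ is a Brownian motion, and
\[
d(e^{a})=e^a(p'-p)^TdW^\QQ,\qquad d(e^{-b})=-e^{-b}(\eta'-\eta)^TdW^\QQ .
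\]
These two local martingales are orthogonal, because $\Pi(\eta'-\eta)=0$. The density process of $\QQ'$ with respect to $\QQ$ is $e^{(a-a_0)-(b-b_0)}$. We also note that
\begin{equation}\label{eq:qv}
\EE^\QQ e^{(a_t-a_0)/2+\langle a\rangle_t/8}\le1,\qquad \EE^\QQ e^{-(b_t-b_0)/2+\langle b\rangle_t/8}\le1,
\end{equation}
since the exponentials are positive local martingales.

\begin{lemma}\label{le:quadrant}
Let $\chi$ and $\rho$ be positive continuous supermartingales from time $s$ on, with $\chi_s=\rho_s=1$ and zero covariation. For $r>0$, the conditional probability, given $\cF_s$, that both always stay below $e^r$ is at least $(1-e^{-r})^2$.
\end{lemma}

\begin{proof}
Stop both processes when one of them reaches $e^r$. Then $(e^r-\chi)(e^r-\rho)$ is a product of bounded nonnegative submartingales with zero covariation, hence a submartingale. It starts from $(e^r-1)^2$, never exceeds $e^{2r}$, and vanishes from the stopping time on.
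\end{proof}

In particular,
\begin{equation}\label{eq:quadrant}
\QQ\big(a_t-a_s\le r\text{ and }b_t-b_s\ge-r,\text{ for all }t\ge s\,\big|\,\cF_s\big)\ge(1-e^{-r})^2 .
\end{equation}
We write $q(r)=(1-e^{-r/(1+\beta)})^2$. Two properties of this function will be used: it is positive for every $r>0$, and it tends to one exponentially fast.

\begin{lemma}\label{le:compare}
Let $\phi,\phi'\in\cH$ and $\Delta=\phi'-\phi$. For $s\le t$ and $r>0$, the base pair of $\phi$ satisfies
\[
\QQ\big(\Delta_t(\xi_t)\le\Delta_s(\xi_s)+r\,\big|\,\cF_s\big)\ge q(r).
\]
\end{lemma}

\begin{proof}
Compare the base pair of $\phi$ with the pair of $\phi'$ started at a rational $h$. At times $v=s,t$, we have $\Delta_v(\xi_v)=a_v-\theta_vb_v$, with some $\theta_v\in K$. On $\{|b_s|<\varepsilon\}$, inequality (\ref{eq:quadrant}), with $r/(1+\beta)$ in place of $r$, gives the assertion with an additional error $2\beta\varepsilon$. By Lemma \ref{le:dense}, these events cover a set of full measure as $h$ varies. Let $\varepsilon\downarrow0$.
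\end{proof}

\section{Widder's theorem for path-dependent preferences}\label{se:widder}

Widder's theorem states that the positive solutions of $u_t+u_{yy}=0$ on $(0,\infty)\times\RR$ are the functions $\int e^{zy-z^2t}\nu(dz)$. When $\nu$ is a probability measure, it is, up to scaling, the law of the limiting velocity of the Doob $u$-transform of Brownian motion. This description of $\nu$ makes no reference to linearity, and it is the one that we extend. The measure $\QQ$ plays the role of the $u$-transform, and $\Theta$ that of the velocity.

\subsection{Long-run risk tolerance}

Fix $\phi\in\cH$, and consider its graph as seen from the base pair:
\[
F_t(k)=\phi_t(\xi_t+k)-\phi_t(\xi_t).
\]
In this subsection, $C$ denotes constants that depend only on $\beta$ and $\|e\|_\infty$. The next lemma exploits the fact that preferences do not react to the return of the portfolio $e$.

\begin{lemma}\label{le:shift}
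Let $c$ be a deterministic step function vanishing outside $[s,t]$, and let $k=\int c_v\,dv$. Then, for $r>0$,
\[
\QQ\Big(F_t(k)-\int c_v\,dR_v\le\tfrac12\|e\|_\infty^2\int c_v^2\,dv+r\,\Big|\,\cF_s\Big)\ge q(r).
\]
\end{lemma}

\begin{proof}
The map $\tau:W\mapsto W+\int_0^\cdot c_ve_v\,dv$ does not change $B$. Hence it does not change $\Pi$, $\lambda$, $e$ or $\phi$. Put $L=\cE(-\int c\,dR)$ and
\[
X'=(X\circ\tau)\,L,\qquad Z'=(Z\circ\tau)\exp\Big(\int_0^\cdot c_v\,dv\Big).
\]
Since $e^T\eta=e^T\lambda=1$, It\^o's formula shows that $X'$ is a wealth process with $p'=p\circ\tau-ce$, and that $Z'$ is a deflator with $\eta'=\eta\circ\tau$. Their product equals $((XZ)\circ\tau)\,\cE(-\int ce^TdW)$, which has constant expectation by Girsanov's theorem. Thus $(X',Z')$ is an optimal pair. It coincides with $(X,Z)$ on $[0,s]$, and
\[
a_t=F_t(b_t+k)+\log L_t,\qquad \log L_t=-\int c\,dR-\tfrac12\int c^2\|e\|^2dv .
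\]
As $F_t(k)\le F_t(b_t+k)+\beta\max(-b_t,0)$, the claim follows from (\ref{eq:quadrant}).
\end{proof}

\begin{lemma}\label{le:infinity}
Put $a^h=\ell^h-\ell$ and $b^h=\xi^h-\xi$.

i) $\EE^\QQ|\Theta_t-\Theta|\le C/\sqrt t$, and $\Theta_{2^j}\to\Theta$, $\QQ$-a.s.

ii) For fixed $h$, the variable $\sup_t(|a^h_t|+|b^h_t|)$ is bounded in probability under $\QQ$ and under $\QQ^h$, uniformly in $\phi\in\cH$. These two measures are equivalent on $\cF_\infty$.

iii) $\QQ$-a.s., $\Theta\in K$, and the limits of $a^h$ and $b^h$ exist and satisfy $a^h_\infty=\Theta\,b^h_\infty$.
\end{lemma}

\begin{proof}
i) For $t<t'$, apply Lemma \ref{le:shift} on $[0,t']$ to $c=\pm\sqrt t\,(\bone_{[0,t]}/t-\bone_{[0,t']}/t')$. Here $\int c=0$ and $\int c^2\le1$. It follows that $\EE^\QQ|\Theta_t-\Theta_{t'}|\le C/\sqrt t$, which implies both claims.

ii) Under $\QQ$, inequality (\ref{eq:quadrant}) bounds $a^h$ from above and $b^h$ from below. Since $a^h_t\in Kb^h_t$, both are bounded on both sides. Being logarithms of positive supermartingales, up to sign, they converge. The density process of $\QQ^h$ thus has a positive limit, so $\QQ\ll\QQ^h$. Now exchange the two pairs.

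iii) Apply Lemma \ref{le:shift} with $c=k/(t-s)$ on $[s,t]$, and let $t=2^j\to\infty$. By the reverse Fatou lemma, the event
\[
\{\liminf_jF_{2^j}(k)\le\Theta k+r\}
\]
has conditional probability at least $q(r)$, given any $\cF_s$. By L\'evy's zero-one law, it has probability one. Hence, almost surely, $\liminf_jF_{2^j}(k)\le\Theta k$ for all rational $k$, and then for all real $k$, by the Lipschitz property. Since $a^h_t=F_t(b^h_t)$, we get $a^h_\infty\le\Theta b^h_\infty$. Exchanging the pairs gives the opposite inequality. Finally, $\Theta\in K$ wherever $b^h_\infty>0$, and $\QQ(b^h_\infty\le0)\le e^{-h}\to0$ as $h\to\infty$.
\end{proof}

\begin{theorem}\label{th:turnpike}
Under Assumption \ref{as:market}, the following holds for every $U\in\cU$.

i) Each $\phi_t$ is almost surely convex. That is, the relative risk aversion of $U_t$ is nonincreasing in wealth.

ii) Around the optimal wealth, $U_t$ approaches a power utility with risk tolerance $\Theta$:
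\[
\EE^\QQ\sup_{0<|k|\le\sqrt t}\Big|\frac{F_t(k)}{k}-\Theta\Big|\le\frac{C}{\sqrt t},\qquad t>0.
\]

iii) The variable $G_s=\sup_{k\in\RR}(\Theta k-F_s(k))$ satisfies $\QQ(G_s>r\,|\,\cF_s)\le2(1-q(r))$, for all $s\ge0$ and $r>0$.
\end{theorem}

\begin{proof}
i) For three rational starting points $h_1,h_2,h_3$ and a rational $w\in(0,1)$, put
\[
M=w\ell^{h_1}+(1-w)\ell^{h_3}-\ell^{h_2},\qquad M'=\xi^{h_2}-w\xi^{h_1}-(1-w)\xi^{h_3}.
\]
If $\phi_t$ is not convex, Lemma \ref{le:dense} provides three such points on its graph, the middle one lying strictly above the chord. Perturbing the barycentric weight, we can make both $M_t$ and $M'_t$ negative. Suppose that this happens with positive probability for some choice of $h_i$ and $w$. Under $\QQ^{h_2}$, the processes $e^M$ and $e^{M'}$ are geometric means of positive local martingales. They are therefore supermartingales, and their covariation is zero. By Lemma \ref{le:quadrant}, $M_\infty$ and $M'_\infty$ are both negative with positive probability. This contradicts the identity $M_\infty=-\Theta M'_\infty$, which follows from Lemma \ref{le:infinity}.

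ii) Lemma \ref{le:shift}, with $c=\pm t^{-1/2}$ on $[0,t]$, gives $\EE^\QQ(F_t(\pm\sqrt t)\mp\sqrt t\,\Theta_t)^+\le C$. By convexity, $F_t(k)/k$ lies between $-F_t(-\sqrt t)/\sqrt t$ and $F_t(\sqrt t)/\sqrt t$. It remains to use Lemma \ref{le:infinity} i).

iii) Since $a^h_\infty=\Theta b^h_\infty$, inequality (\ref{eq:quadrant}) gives
\[
\QQ\big(\Theta b^h_s-F_s(b^h_s)>r\,\big|\,\cF_s\big)\le1-q(r).
\]
Given $\cF_s$, those of these events for which $b^h_s>0$ have the form $\{\Theta>\text{const}\}$. They are nested, so their union over rational $h$ obeys the same bound. The same is true for $b^h_s<0$. By Lemma \ref{le:dense}, the two unions cover $\{G_s>r\}$.
\end{proof}

\subsection{Representation by measure-valued martingales}

We write $\nu(g)=\int g\,d\nu$.

\begin{definition}
The set $\cM$ consists of all families $(\mu_t)_{t\ge0}$ of finite random measures on $K$ such that $\mu_t(K)>0$ almost surely, and $\mu_t(g)$ is a $\mathbb G$-martingale under $\PP$ for every $g\in C(K)$. Modifications are identified. We say that $\mu^n\to\mu$ if $\mu^n_t(g)\to\mu_t(g)$ in $L^1(\PP)$, for all $t$ and all $g\in C(K)$.
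\end{definition}

The \emph{martingale of} $\phi\in\cH$, or of the corresponding $U\in\cU$, is defined through the base pair by
\begin{equation}\label{eq:mu}
\EE[\bone_A\,\mu_t(g)]=X_0\,\EE^\QQ[\bone_A\,g(\Theta)],\qquad A\in\cG_t,\quad g\in C(K).
\end{equation}
In other words, $\mu_t$ is $\EE[X_tZ_t|\cG_t]$ times the conditional law of $\Theta$ under $\QQ$, given $\cG_t$. Clearly, $\mu\in\cM$.

For sequences of random variables $V^n$ and measures $\QQ^n$, we write ``$V\le O(1)$ under $\QQ$'' if $\lim_{M\to\infty}\limsup_n\QQ^n(V^n>M)=0$. The relations $V\ge-O(1)$, $V=O(1)$ and $V=o(1)$ are understood in the same way, in probability. Two sequences of equivalent measures are \emph{mutually contiguous} if the same sequences of events have vanishing probability under both. This holds if and only if the logarithms of their mutual densities are $O(1)$ under both, and it implies that the densities are uniformly integrable.

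\begin{lemma}\label{le:apriori}
Suppose that $\phi^n\in\cH$, that $\phi^n_0(0)=0$, and that the martingales $\mu^n$ converge in $\cM$. Then, for fixed $t$, the measures $\QQ^n$ and $\PP$ are mutually contiguous on $\cF_t$, and $\xi^n_t=O(1)$.
\end{lemma}

\begin{proof}
We omit $n$ and $t$. The measures are mutually contiguous on $\cG_t$, because the densities $\mu^n_t(K)$ converge in $L^1$ to a positive limit. Write the $\cG_t$-measurable variable $\phi(0)$ as $\ell-\theta\xi$, with $\theta\in K$.

Under $\PP$, we have $\ell\le O(1)$ and $\xi\ge-O(1)$, since $\EE[XZ^\circ]\le1$ and $\EE Z\le1$. Thus $\phi(0)\le O(1)$ under $\PP$, and hence under $\QQ$.

Let $\Lambda=\ell-\xi$ be the logarithm of $d\QQ/d\PP$, and let $\xi^\circ=-\log Z^\circ$. The variables $1/X$, $Z^\circ/Z$ and $e^{-\Lambda}$ have $\QQ$-expectations at most one. Therefore, under $\QQ$,
\[
\ell\ge-O(1),\qquad \xi\le\xi^\circ+O(1),\qquad \Lambda\ge-O(1).
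\]
The event $A_M=\{\int_0^t\|\lambda\|^2ds\le M\}$ belongs to $\cG_t$, and $\EE^\QQ[\bone_{A_M}e^{|\xi^\circ|/\varepsilon-\Lambda}]=\EE[\bone_{A_M}e^{|\xi^\circ|/\varepsilon}]$ is finite. Hence $|\xi^\circ|\le\varepsilon\Lambda+O(1)$ under $\QQ$, for every $\varepsilon>0$. With $\kappa=\min(1,\alpha)$ and $\varepsilon=\kappa/(2\beta)$, we obtain
\[
\phi(0)=\kappa\Lambda+(1-\kappa)\ell-(\theta-\kappa)\xi\ge\tfrac\kappa2\Lambda-O(1).
\]
It follows that $\Lambda$ and $\phi(0)$ are $O(1)$ under $\QQ$. Then $\phi(0)=O(1)$ under $\PP$ as well. Together with the one-sided bounds above, this shows that $\ell$, $\xi$ and $\Lambda$ are $O(1)$ under $\PP$.
\end{proof}

The next proposition is the core of the paper. It yields both uniqueness and existence.

\begin{proposition}\label{prop:stability}
Suppose that the martingales of $\phi^n\in\cH$ and of $\phi'^n\in\cH$ converge to the same $\mu\in\cM$. Then, for all $v\ge0$ and $k,h\in\RR$,
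\[
\phi'^n_v(k)-\phi^n_v(k)\to0,\qquad \int_0^v\big(\|p'^{n,h}_u-p^{n,h}_u\|^2+\|\eta'^{n,h}_u-\eta^{n,h}_u\|^2\big)du\to0
\]
in $\PP$-probability.
\end{proposition}

\begin{proof}
Adding a constant to $\phi$ multiplies its wealth processes and its martingale by a constant. We may therefore assume that $\phi^n_0(0)=\phi'^n_0(0)=0$. We omit the index $n$, put $\Delta=\phi'-\phi$, and let $a$ and $b$ compare the two base pairs. We first show that $a$ and $b$ stay bounded. Then we show that $a-\Theta b$ is asymptotically a function of the factor and of $\Theta$, and that this forces $a=b=0$.

\medskip
\emph{Step 1: choice of scales.} Put $s_1=1$. Given $s_j$, use Lemma \ref{le:apriori} to choose $N_j\ge j$ with
\begin{equation}\label{eq:sc1}
\limsup_n\big[\QQ(|\xi_{s_j}|>N_j)+\QQ'(|\xi'_{s_j}|>N_j)\big]<1/j.
\end{equation}
Choose a step function $g_j:\RR\to K$ with finitely many jumps, none at an atom of $\mu_0$, such that $|g_j(\theta)-\theta|\le1/N_j$ on $K$. The laws of $\Theta$ under $\QQ$ and $\QQ'$ converge weakly to $\mu_0$. By Lemma \ref{le:infinity} i), we can choose $s_{j+1}\ge s_j+(jN_j)^2$ so large that $\vartheta_j=g_j(\Theta_{s_{j+1}})$ satisfies
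\begin{equation}\label{eq:sc2}
\limsup_n\,(\QQ+\QQ')\big(\vartheta_j\ne g_j(\Theta)\big)<1/j.
\end{equation}
Since $\EE\mu_t=\mu_0$, convergence in $\cM$ extends to indicators of intervals whose endpoints are not atoms of $\mu_0$. Thus $\QQ-\QQ'$ tends to zero in total variation on $\cG_{s_j}\vee\sigma(g_j(\Theta))$. For $\cK_j=\cG_{s_j}\vee\sigma(\vartheta_j)$, we obtain
\begin{equation}\label{eq:sc3}
\limsup_n\sup_{A\in\cK_j}|\QQ(A)-\QQ'(A)|<1/j.
\end{equation}

Let $J_n\to\infty$ so slowly that, for large $n$, the three quantities in (\ref{eq:sc1})--(\ref{eq:sc3}) are less than $1/j$ for all $j\le J_n$. Given any sequence $j=j_n\to\infty$ with $j_n\le J_n$, write
\[
s=s_j,\quad t=s_{j+1},\quad N=N_j,\quad \vartheta=\vartheta_j,\quad \cK=\cK_j\subset\cF_t .
\]
Put $\psi(k)=\phi_s(k)-\vartheta k$ and $m=\min_{|k|\le N}\psi(k)$. Define $\psi'$ and $m'$ from $\phi'$ in the same way. Then:

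\smallskip
(a) $\phi_s$, $\phi'_s$ and $\vartheta$ are $\cK$-measurable, and $\QQ-\QQ'\to0$ in total variation on $\cK$.

(b) Under $\QQ$, we have $|\xi_s|\le N$ with probability tending to one, and $\psi(\xi_s)=m+O(1)$.

(c) Under $\QQ$, the variables $\Theta_s-\vartheta$, $\Theta_t-\vartheta$ and $\sup_{|k|\le5N}|F_t(k)-\Theta_tk|$ are $o(1)$.

\smallskip\noindent
Indeed, $0\le\psi(\xi_s)-m\le G_s+2$ when $|\xi_s|\le N$ and $|\vartheta-\Theta|\le1/N$, so (b) follows from Theorem \ref{th:turnpike} iii). Property (c) follows from Theorem \ref{th:turnpike} ii) and Lemma \ref{le:infinity} i), because $N/\sqrt t\le1/j$. The primed versions of (b) and (c) hold under $\QQ'$.

\medskip
\emph{Step 2: boundedness.} Take $j=J_n$. Under $\QQ'$, Lemma \ref{le:compare}, with $\phi$ and $\phi'$ exchanged, and (b) give
\[
-O(1)\le\Delta_s(\xi'_s)=\psi'(\xi'_s)-\psi(\xi'_s)\le m'-m+O(1).
\]
By (a), the bound $m'-m\ge-O(1)$ holds under $\QQ$ too. Hence, under $\QQ$,
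\[
\Delta_s(\xi_s)=\psi'(\xi_s)-\psi(\xi_s)\ge m'-m-O(1)\ge-O(1).
\]
The left hand side equals $a_s-\theta b_s$, for some $\theta\in K$. By (\ref{eq:quadrant}), both $a_s$ and $-b_s$ are $\le O(1)$. Therefore both are $O(1)$ under $\QQ$ and, by symmetry, under $\QQ'$.

It follows that $\QQ$ and $\QQ'$ are mutually contiguous up to time $s_{J_n}$. For variables known by that time, we no longer need to specify the measure. By (\ref{eq:quadrant}), $a$ and $b$ are $O(1)$ along any earlier deterministic times. By (\ref{eq:qv}), $\langle a\rangle+\langle b\rangle$ is $O(1)$ at time $s_{J_n}$.

\medskip
\emph{Step 3: an interval on which $a$ and $b$ are almost constant.} Let $\varepsilon_j$ be the increment of $\langle a\rangle+\langle b\rangle$ over $[s_j,s_{j+1}]$. The average of $\min(\varepsilon_j,1)$ over $J_n/2\le j<J_n$ tends to zero in probability, hence in mean. So we can choose $j=j_n$ in this range with $\varepsilon_j=o(1)$. We keep this choice from now on. Then $a_t-a_s$ and $b_t-b_s$ are $o(1)$. By (c), the $\cF_s$-measurable variable $\delta=a_s-\Theta_sb_s$ satisfies
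\begin{equation}\label{eq:delta}
\delta=a_t-\Theta_tb_t+o(1)=a_t-\vartheta b_t+o(1).
\end{equation}
Since $\Delta_t(\xi_t+k)=a_t+F'_t(k-b_t)-F_t(k)$, where $F'$ refers to $\phi'$, property (c) also gives
\begin{equation}\label{eq:flat}
\sup_{|k|\le4N}|\Delta_t(\xi_t+k)-\delta|=o(1).
\end{equation}

\medskip
\emph{Step 4: from time $t$ back to time $s$.} For fixed $M$, consider the open set
\[
S_M=\big\{k:\ |k-\xi_s|<2N,\ \ \phi_s(\xi_s)+\phi_s(2k-\xi_s)-2\phi_s(k)<M\big\},
\]
and define $S'_M$ in the same way from $\phi'_s$ and $\xi'_s$. We claim that
\begin{equation}\label{eq:back}
\inf_{S_M}\Delta_s\ge\delta-o(1),\qquad \sup_{S'_M}\Delta_s\le\delta+o(1).
\end{equation}

Fix $r>0$, and let $E$ be the event that the supremum in (\ref{eq:flat}) exceeds $r$. Take a rational $h$, put $k=\xi^h_s$, and work on the event $\{k\in S_M\}\in\cF_s$. Let $\bar a$ and $\bar b$ be the increments of $\ell-\ell^h$ and $\xi-\xi^h$ since time $s$. By Lemma \ref{le:infinity} iii) and the definition of $S_M$,
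\begin{align*}
\bar a_\infty-\Theta\bar b_\infty&=\phi_s(k)-\phi_s(\xi_s)-\Theta(k-\xi_s)\\
&\ge\phi_s(2k-\xi_s)-\phi_s(k)-\Theta(k-\xi_s)-M\ \ge\ -G^h_s-M,
\end{align*}
where $G^h_s$ is the variable of Theorem \ref{th:turnpike} iii) for the pair $h$. The left hand side is a combination of the four variables
\[
\bar a_t,\qquad \bar a_\infty-\bar a_t,\qquad -\bar b_t,\qquad -(\bar b_\infty-\bar b_t),
\]
with coefficients $1,1,\Theta,\Theta$. Under $\QQ^h(\cdot\,|\cF_s)$, these variables and $G^h_s$ have uniform exponential upper tails. Each of the four is therefore bounded from below as well. Thus there is a constant $M_1$, depending only on $M$, $r$ and $K$, such that
\[
A=\{|\bar a_t|+|\bar b_t|\le M_1\}\quad\text{satisfies}\quad \QQ^h(A\,|\,\cF_s)\ge1-q(r)/3 .
\]
Given $\cF_s$, the density of $\QQ$ with respect to $\QQ^h$ on $\cF_t$ is $e^{\bar a_t-\bar b_t}$. Hence
\[
\QQ^h(A\cap E\,|\,\cF_s)\le e^{M_1}\QQ(E\,|\,\cF_s).
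\]
The right hand side does not depend on $h$, and it is less than $q(r)/3$ on an event in $\cF_s$ whose probability tends to one. On that event, Lemma \ref{le:compare} shows that
\[
(A\setminus E)\cap\{\Delta_t(\xi^h_t)\le\Delta_s(k)+r\}
\]
has positive conditional probability under $\QQ^h$. On this intersection, $|\xi^h_t-\xi_t|\le2N+M_1\le3N$ for large $n$, so that $\delta-r\le\Delta_s(k)+r$. The last inequality involves only $\cF_s$-measurable variables, hence it holds almost surely on the event considered. Lemma \ref{le:dense} now gives the first half of (\ref{eq:back}).

We have used (\ref{eq:flat}) only with radius $3N$. With this radius it also holds around $\xi'_t$, so the second half follows by exchanging $\phi$ and $\phi'$.

\medskip
\emph{Step 5: the base pairs merge.} Under $\QQ$, take a second copy of the path, conditionally independent of the first given $\cK$, and mark its variables with a tilde. The two copies share $\psi$, $\psi'$ and $\Delta_s$. By (b), and since $b_s=O(1)$, both $\xi_s$ and $\tilde\xi_s$ minimize $\psi$ and $\psi'$ on $[-N,N]$ up to $O(1)$. Their midpoint $k$ therefore satisfies
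\[
\psi(\xi_s)+\psi(\tilde\xi_s)-2\psi(k)\le O(1),\qquad \psi'(\xi_s)+\psi'(\tilde\xi_s)-2\psi'(k)\le O(1).
\]
The linear terms cancel in these second differences, and $\xi'_s=\xi_s+O(1)$. So, for large $M$ and $n$, the point $k$ belongs to $S_M\cap S'_M$ with probability close to one. By (\ref{eq:back}), $\delta=\Delta_s(k)+o(1)$. By symmetry, $\tilde\delta=\Delta_s(k)+o(1)$, and so $\delta-\tilde\delta=o(1)$. Consequently $\delta=f+o(1)$, where $f$ is a conditional median of $\delta$ given $\cK$.

Let $(a_*,b_*,\theta_*,f_*)$ be a limit in law of $(a_t,b_t,\vartheta,f)$ under $\QQ$, along a subsequence. By (\ref{eq:delta}), $a_*=f_*+\theta_*b_*$. By Fatou's lemma, $\EE e^{a_*}\le1$ and $\EE e^{-b_*}\le1$. For bounded continuous $g$, property (a) gives
\[
\EE^\QQ\big[e^{a_t-b_t}g(\vartheta,f)\big]=\EE^{\QQ'}g(\vartheta,f)=\EE^\QQ g(\vartheta,f)+o(1).
\]
The densities are uniformly integrable, so $\EE_*[e^{a_*-b_*}]=1$, where $\EE_*$ denotes expectation given $(\theta_*,f_*)$. Given these two variables, $e^{a_*}$ is a strictly increasing function of $b_*$, and $e^{-b_*}$ is a strictly decreasing one. Chebyshev's covariance inequality yields
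\[
1=\EE_*[e^{a_*}e^{-b_*}]\le\EE_*[e^{a_*}]\,\EE_*[e^{-b_*}]\le\tfrac14\big(\EE_*[e^{a_*}+e^{-b_*}]\big)^2 .
\]
Since $\EE[e^{a_*}+e^{-b_*}]\le2$, equality holds throughout. Hence $b_*$ is conditionally constant, and $e^{a_*}=e^{-b_*}=1$. We conclude that $a_t$, $b_t$ and $\delta$ are $o(1)$.

\medskip
\emph{Step 6: conclusion.} Now (\ref{eq:flat}) holds with $0$ in place of $\delta$. Step 4 used only (\ref{eq:flat}) and the $\cF_s$-measurability of $\delta$, so it can be repeated with a fixed time $v$ in place of $s$. Since $\xi_v$ and $\xi'_v$ are $O(1)$, a fixed $k$ belongs to the corresponding sets $S_M$ and $S'_M$ with probability close to one, for large $M$. Thus $\Delta_v(k)=o(1)$ under $\QQ$ and, by Lemma \ref{le:apriori}, under $\PP$.

Finally, fix $h$, and put $\hat a=\ell'^h-\ell^h$ and $\hat b=\xi'^h-\xi^h$. Then $\hat b_0=0$ and $\hat a_0=\Delta_0(h)\to0$. By Lemma \ref{le:infinity} ii), the measures $\QQ^h,\QQ,\QQ',\QQ'^h$ are mutually contiguous on $\cF_t$, and $\xi^h_t-\xi_t$, $\hat a_t$, $\hat b_t$ are $O(1)$. By (\ref{eq:flat}), $\hat a_t=\theta\hat b_t+o(1)$, with some $\theta\in K$. As in Step 5, any limit in law $(a_*,b_*)$ under $\QQ^h$ satisfies $\EE e^{a_*}\le1$, $\EE e^{-b_*}\le1$ and $\EE e^{a_*-b_*}=1$. Therefore
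\[
\EE\big[(e^{a_*}-1)(1-e^{-b_*})\big]\le0 .
\]
As $a_*\in Kb_*$, this forces $a_*=b_*=0$. Then (\ref{eq:qv}) gives $\langle\hat a\rangle_t+\langle\hat b\rangle_t=o(1)$. Restricting to $[0,v]$ and using Lemma \ref{le:apriori} again, we obtain the second assertion.
\end{proof}

We also need a supply of criteria whose martingales can be prescribed up to a finite horizon. They are constructed in Appendix B from the concave program (\ref{eq:EG}).

\begin{proposition}\label{prop:finite}
Let $T>0$ and $\theta_1,\ldots,\theta_m\in K\setminus\{1\}$. Let $D_1,\ldots,D_m$ be $\cG_T$-measurable, and bounded away from zero and infinity. Then there is $\phi\in\cH$ whose martingale satisfies $\mu_T=\sum_iD_i\,\delta_{\theta_i}$.
\end{proposition}

\begin{theorem}\label{th:main}
Under Assumption \ref{as:market}, formula (\ref{eq:mu}) defines a bijection from $\cU$ onto $\cM$. Moreover, if $\mu^n\to\mu$ in $\cM$, then the corresponding inverse marginal utilities $I^n_t(z)$ converge to $I_t(z)$ in probability, for all $t$ and $z$. For every $h$ and $t$, the optimal portfolios $p^{n,h}$ converge to $p^h$ in probability, as elements of $L^2([0,t])$.
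\end{theorem}

\begin{proof}
By Proposition \ref{prop:equiv}, we may work with $\cH$. Injectivity follows from Proposition \ref{prop:stability}, applied to two constant sequences. The continuity statements follow by taking one of the sequences constant.

Let $\mu\in\cM$. For each $n$, split $K$ into finitely many nondegenerate intervals $K_i$ of length at most $1/n$, and pick $\theta_i\in K_i\setminus\{1\}$. With $T=n$, let $D_i$ be truncations of $\mu_T(K_i)$ such that $\sum_i\EE|D_i-\mu_T(K_i)|\le1/n$. Proposition \ref{prop:finite} provides $\phi^n\in\cH$, and taking conditional expectations shows that $\mu^n\to\mu$.

Apply Proposition \ref{prop:stability} to arbitrary pairs of subsequences. It shows that $\phi^n_t(k)$ is Cauchy in probability. The limits form $\cG_t$-measurable functions $\phi_t$ with slopes in $K$. In the same way, $p^{n,h}$ and $\eta^{n,h}$ converge in $L^2([0,t])$, in probability. Their limits define a wealth process $X^h$ and a deflator $Z^h$, with $X^{n,h}_t\to X^h_t$ and $Z^{n,h}_t\to Z^h_t$ in probability. In particular, $\ell^h_t=\phi_t(\xi^h_t)$. By Lemmas \ref{le:infinity} ii) and \ref{le:apriori}, the variables $X^{n,h}_tZ^{n,h}_t$ are uniformly integrable. Hence $X^hZ^h$ is a martingale, and $\phi\in\cH$.

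It remains to identify the martingale of $\phi$. Let $g$ be bounded and Lipschitz on $\RR$, and let $u>t$. By Lemma \ref{le:infinity} i),
\[
\EE\,\big|\mu^n_t(g)-\EE[X^n_uZ^n_u\,g(\Theta_u)\,|\,\cG_t]\big|\le CX^n_0\,\mathrm{Lip}(g)/\sqrt u .
\]
The same estimate holds for $\phi$ and its martingale. Letting $n\to\infty$ and then $u\to\infty$, we see that this martingale is $\mu$.
\end{proof}

\begin{remark}\label{rem:support}
Each $\mu_t$ is almost surely carried by the support of $\mu_0$. Applying the theorem to subintervals of $K$, we see that the smallest closed interval containing all relative risk tolerances of $U$ is the convex hull of this support.
\end{remark}

\subsection{Processes in a factor form}

Let $Y$ be any $\mathbb G$-adapted process. In the spirit of \cite{NT}, we say that $U\in\cU$ is in a \emph{factor form} if $\partial_xU_t(x)$ is a function of $(t,Y_t,x)$. Such a process is determined by much less than its whole martingale. Consider the tail $\sigma$-algebra
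\[
\mathcal T=\bigcap_{s>0}\sigma(\Theta,\ Y_u:u\ge s).
\]

\begin{theorem}\label{th:factor}
Under Assumption \ref{as:market}, a process $U\in\cU$ in a factor form is determined, among all such processes, by the restriction of the measure $X_0\QQ$ to $\mathcal T$.
\end{theorem}

\begin{proof}
Suppose that the restrictions agree for $\phi$ and $\phi'$. Then $X_0=X'_0$, and $\Theta$ has the same law under $\QQ$ and $\QQ'$. By reverse martingale convergence, the total variation of $\QQ-\QQ'$ on $\sigma(\Theta,Y_s)$ tends to zero as $s\to\infty$. Follow the proof of Proposition \ref{prop:stability} with constant sequences, for which the conclusion of Lemma \ref{le:apriori} is trivial. In Step 1, take $J_n=n$ and $\cK_j=\sigma(Y_{s_j},\vartheta_j)$. Properties (a)--(c) still hold, and the later steps use nothing else about $\cK$ or $\mu$.
\end{proof}

In the linear Markovian theory, the tail of the path is described by its limit on the space-time Martin boundary. Theorem \ref{th:factor} is thus a nonlinear counterpart of the uniqueness of the representing measure in \cite{NT}. It applies equally to recurrent and transient factors.

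\section{Examples}\label{se:examples}

\subsection{Complete markets}

Suppose that $\Pi$ is the identity. Then Theorem \ref{th:main} becomes an integral representation: the elements of $\cU$ are given exactly by
\begin{equation}\label{eq:complete}
I_t(z)=\int_K\frac{z^{-\theta}}{\EE[(Z^\circ_t)^{1-\theta}\,|\,\cG_t]}\,\mu_t(d\theta),\qquad \mu\in\cM .
\end{equation}
To see this, put $Z^h=e^{-h}Z^\circ$ and $X^h_t=I_t(Z^h_t)$. Then
\[
X^h_tZ^h_t=\int_Ke^{(\theta-1)h}M^\theta_t\,\mu_t(d\theta),\qquad M^\theta=\cE\Big((\theta-1)\int(\lambda^\perp)^TdB^\perp\Big).
\]
Given $B$, each $M^\theta$ is a martingale. So $X^hZ^h$ is a martingale and, by completeness, $X^h$ is a wealth process. The measures $M_t^\theta\mu_t(d\theta)\,d\PP/\mu_0(K)$ are consistent and define a joint law of $(W,\theta)$. Under this law, $R_t-\theta t$ is a martingale with bounded volatility. Hence $\Theta=\theta$, and the martingale of (\ref{eq:complete}) is $\mu$.

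When the factor is absent and $\lambda\neq0$ is constant, (\ref{eq:complete}) reduces to Widder's formula $I_t(z)=\int z^{-\theta}e^{-\theta(\theta-1)\|\lambda\|^2t/2}\mu_0(d\theta)$.

\subsection{Time-monotone and homothetic preferences}

Return to a general market. The zero volatility criteria of \cite{BRT} and \cite{MZ10}, with $\nu$ carried by $K$, are
\[
I_t(z)=\int_Kz^{-\theta}\exp\Big(-\frac{\theta(\theta-1)}2\int_0^t\|\lambda_s\|^2ds\Big)\nu(d\theta).
\]
The same computation gives $\mu_t(d\theta)=\cE\big((\theta-1)\int(\lambda^B)^TdB\big)_t\,\nu(d\theta)$. By Remark \ref{rem:support}, the homothetic criteria correspond to $\mu_t=D_t\delta_\theta$, where $D$ is an arbitrary positive $\mathbb G$-martingale. Both classical families are thus small subsets of $\cM$.

\subsection{Failure of linear superposition}

In incomplete markets, no formula of the type (\ref{eq:complete}) can hold in general (see \cite{MSZ} for related counterexamples with a fixed horizon). Let one stock, with constant Sharpe ratio $\lambda\ne0$, be driven by $B^\perp$, let $B$ be scalar and not traded, and let $K=[1/2,1]$. Put $U_T(x)=\log x$ if $B_T>0$, and $U_T(x)=-1/x$ otherwise. By Theorem \ref{th:duality} and Lemmas \ref{le:deflator} and \ref{le:extend}, this marginal utility belongs to an element of $\cU$, whose initial utility is, up to a constant, the value function $u$. Comparison with an investor who does not trade, and with one who knows $B_T$ in advance, gives
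\[
\tfrac12\big(\log x-1/x\big)\le u(x)\le\tfrac12\big(\log x+\lambda^2T/2-e^{-\lambda^2T/4}/x\big).
\]
Hence $I_0(z)\to(1+\sqrt{1+8z})/(4z)$ as $T\downarrow0$. This limit is not an entire function of $\log z$. The functions $\int_Kz^{-\theta}\nu(d\theta)$ are entire in $\log z$, and they form a closed set under pointwise convergence. So, for small $T$, the function $I_0$ is not one of them.

\subsection{A factor that spans the risk premium}\label{subse:fail}

By linear algebra, at each time exactly one of two things happens. Either there is a vector $e=\Pi e$ with vanishing $B$-coordinates and $e^T\lambda=1$, or $\lambda=\Pi\eta$ for a vector $\eta$ with vanishing $B^\perp$-coordinates. Condition (A2) is a uniform version of the first alternative.

Suppose instead that the second alternative always holds, with a bounded $\mathbb G$-progressively measurable $\eta$. An example is a single stock with a bounded Sharpe ratio and a constant nonzero correlation with a scalar factor. Then $Z=\cE(-\int\eta^TdW)$ is $\mathbb G$-adapted. By Jensen's inequality, $Z_tU_0(x)$ is a forward performance process for \emph{every} utility function $U_0$, and it is optimal not to trade. All these processes with $\partial_xU_0(1)=1$ have the same base pair. Thus Theorems \ref{th:turnpike} and \ref{th:main} are both false in such a market.

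\section{Summary}

We have classified the forward performance processes that have relative risk tolerance in a compact subinterval of $(0,\infty)$ and are generated by a stochastic factor, in Brownian markets satisfying Assumption \ref{as:market}. The parameter is a measure-valued martingale, and it can be chosen freely. The proof uses neither a Markov property nor a linear equation. Its ingredients are the orthogonality of primal and dual perturbations and a shift of the one source of risk that preferences ignore.

Several questions are not settled here. We have not treated unbounded risk tolerance, or markets that move between the two alternatives of Subsection \ref{subse:fail}. Theorem \ref{th:factor} identifies a process in a factor form by its tail measure, but it does not say which tail measures occur for a general factor.

\section{Appendix A}

Fix $T>0$. Let $\cD$ be the set of $\cF_T$-measurable $\zeta\ge0$ such that $\EE[\zeta X_T]\le X_0$ for all wealth processes $X$. It is convex, bounded in $L^1$, and closed under almost sure convergence. By (A1), the market has an equivalent local martingale measure on $[0,T]$. Hence the following results of Kramkov and Schachermayer \cite[Proposition 3.1]{KS99} and of Mostovyi \cite[Theorems 2.3 and 3.2]{Mostovyi} apply.

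\begin{theorem}\label{th:duality}
i) If $V>0$ is $\cF_T$-measurable and $\EE[V\zeta]\le x$ for all $\zeta\in\cD$, then $V\le X_T$ for some wealth process with $X_0=x$.

ii) Let $U_T$ be an $\cF_T$-measurable random utility which is increasing, strictly concave and continuously differentiable, and satisfies the Inada conditions. Put $\tilde U_T(z)=\sup_x(U_T(x)-xz)$. Suppose that, for all $x,z>0$,
\[
u(x)=\sup_{X_0=x}\EE\,U_T(X_T)>-\infty,\qquad \inf_{\zeta\in\cD}\EE\,\tilde U_T(z\zeta)<\infty .
\]
Then $u$ is finite, concave and differentiable, and $\partial_xu$ maps $(0,\infty)$ onto itself. The supremum is attained, and the maximizer satisfies $\partial_xU_T(X_T)=\partial_xu(x)\,\zeta$, with $\zeta\in\cD$ and $\EE[\zeta X_T]=x$.
\end{theorem}

The next fact is also standard. We include its short proof.

\begin{lemma}\label{le:deflator}
Let $X$ be a wealth process, and let $\zeta\in\cD$ be positive, with $\EE[\zeta X_T]=X_0$. Then $X$ and $Z_t=\EE[\zeta X_T|\cF_t]/X_t$ form an optimal pair on $[0,T]$.
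\end{lemma}

\begin{proof}
By martingale representation, $XZ=X_0\cE(\int(p-\eta)^TdW)$ for some $\eta$. Let $\QQ$ be the corresponding measure. For any wealth process $X'$ with $X'_0=X_0$, we have $\EE^\QQ[X'_T/X_T]\le1$, and the $\QQ$-drift of $X'/X$ is $(X'/X)(p'-p)^T(\lambda-\eta)$. Take $p'=p+\Pi(\lambda-\eta)$ until $X'/X$ leaves $(1/2,2)$, and $p'=p$ afterwards. Then $X'/X$ is a bounded submartingale, and its drift must vanish. Hence $X'=X$ and $\Pi\eta=\lambda$. It\^o's formula now gives $dZ=-Z\eta^TdW$.
\end{proof}

We also use the following form of Koml\'os' lemma \cite[Lemma A1.1]{DS}. Every $L^1$-bounded sequence of nonnegative random variables has forward convex combinations that converge almost surely to a finite limit.

\section{Appendix B}

\subsection{Proof of Proposition \ref{prop:equiv}}

Let $U\in\cU$, let $X$ be optimal for the initial wealth $e^{\phi_0(h)}$, and put $Z_t=\partial_xU_t(X_t)$. For $|\varepsilon|\le1/2$, the process $U_t((1+\varepsilon)X_t)-U_t(X_t)$ is a supermartingale. By the bounds on risk tolerance, its ratio to $\varepsilon X_tZ_t$ lies between two positive constants. Taking $\varepsilon>0$, we see that $X_tZ_t$ is integrable. Dividing by $|\varepsilon|$ and letting $\varepsilon\to0$ from either side, we see that $XZ$ is a martingale. Next, apply Definition \ref{def:FPP} ii) to $X+\varepsilon X'$, where $X'$ is any wealth process. Fatou's lemma gives $\EE[X'_TZ_T]\le X'_0Z_0$. By Lemma \ref{le:deflator}, a modification of $Z$ forms an optimal pair with $X$. Thus $\phi\in\cH$.

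Conversely, let $\phi\in\cH$. Define $\partial_xU_t$ by (\ref{eq:phi}), and put $U_t(x)=\int_{X_t}^x\partial_xU_t(y)\,dy$, where $X$ is the base wealth. For a partition $(h_i)$ of the segment from $0$ to $h$, concavity gives
\[
\sum_iZ_t^{h_{i+1}}\big(X_t^{h_{i+1}}-X_t^{h_i}\big)\le U_t(X^h_t)\le\sum_iZ_t^{h_i}\big(X_t^{h_{i+1}}-X_t^{h_i}\big).
\]
The left sum is a submartingale, and the right sum is a supermartingale. By (\ref{eq:cross}), their difference tends to zero in $L^1$ with the mesh. Hence $U_t(X^h_t)$ is a martingale. For any wealth process $X'$, we have $U_t(X'_t)\le U_t(X^h_t)+Z^h_t(X'_t-X^h_t)$. Therefore, for $s\le t$,
\[
\EE[U_t(X'_t)\,|\,\cF_s]\le U_s(X^h_s)+Z^h_s(X'_s-X^h_s).
\]
By Lemma \ref{le:dense}, the infimum of the right hand side over rational $h$ equals $U_s(X'_s)$. Thus $U\in\cU$. \qed

\subsection{Proof of Proposition \ref{prop:finite}}

We first show that one optimal pair suffices to generate a criterion.

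\begin{lemma}\label{le:extend}
Let $I_T(z)=\sum_{i=1}^mc_iz^{-\theta_i}$, where $\theta_i\in K$, and the $c_i\ge0$ are $\cG_T$-measurable with a positive sum. Suppose that an optimal pair on $[0,T]$ satisfies $Z_0=1$ and $X_T=I_T(Z_T)$. Then there is $\phi\in\cH$ with $\phi_T(k)=\log I_T(e^{-k})$, whose martingale satisfies
\[
\mu_T=\sum_ic_i\,\EE[Z_T^{1-\theta_i}\,|\,\cG_T]\,\delta_{\theta_i}.
\]
\end{lemma}

\begin{proof}
Put $U_T(x)=\int_{X_T}^xI_T^{-1}(y)\,dy$. For each $y>0$, both $|U_T(yX_T)|$ and $|\tilde U_T(yZ_T)|$ are bounded by a constant times $X_TZ_T$. So Theorem \ref{th:duality} ii) and Lemma \ref{le:deflator} provide optimal pairs on $[0,T]$ with $\xi^h_0=h$ and $X^h_T=I_T(Z^h_T)$, for all $h$. For $h=0$, we keep the given pair.

Let $\Gamma(b)=\max(\alpha b,\beta b)$. Any two of these pairs satisfy $a_T\le\Gamma(b_T)$. By (\ref{eq:quadrant}), with the pairs exchanged, the inequalities $a_T\ge a_t-r$ and $b_T\le b_t+r$ hold together with positive conditional probability, given $\cF_t$. Hence $a_t-r\le\Gamma(b_t+r)$ for all $r>0$, and $a_t\le\Gamma(b_t)$. By symmetry, $-a_t\le\Gamma(-b_t)$. The points $(\xi^h_t,\ell^h_t)$ thus have slopes in $K$. By Lemma \ref{le:dense}, they lie on the graph of a unique $\cF_t$-measurable function $\phi_t$ with slopes in $K$.

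To see that $\phi_t$ is $\cG_t$-measurable, form $\tilde W$ from $W$ by replacing the increments of $B^\perp$ on $[0,t]$ with an independent copy. Add this copy to the filtration from time $t$ on. The coefficients and $I_T$ are unchanged. So the pairs computed from $W$ and from $\tilde W$ are optimal on $[t,T]$ in the same market, and they end on the same graph. The previous argument shows that, at time $t$, the union of the two families has slopes in $K$. Hence $\phi_t(W)=\phi_t(\tilde W)$. These functions are conditionally independent given $\cG_t$, and therefore $\cG_t$-measurable.

For $t>T$, set
\[
I_t(z)=\sum_ic_iz^{-\theta_i}\exp\Big(-\frac{\theta_i(\theta_i-1)}2\int_T^t\|\lambda_s\|^2ds\Big),\qquad Z^h_t=Z^h_T\frac{Z^\circ_t}{Z^\circ_T},
\]
and $X^h_t=I_t(Z^h_t)$. The $i$-th term of $X^h$ follows the portfolio $p=\theta_i\lambda$, and
\[
X^h_tZ^h_t=\sum_ic_i(Z^h_T)^{1-\theta_i}\,\cE\Big((\theta_i-1)\int_T^\cdot\lambda^TdW\Big)_t
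\]
is a martingale by (A1). Thus $\phi\in\cH$. For $h=0$, this sum splits $X_0\QQ$ into $m$ measures. Under the $i$-th one, $R$ has drift $\theta_i$ after time $T$, so $\Theta=\theta_i$. This gives the formula for $\mu_T$.
\end{proof}

Now let $\theta_i$ and $D_i$ be as in Proposition \ref{prop:finite}. For $\zeta\ge0$, put $\|\zeta\|_i=\EE[\zeta^{1-\theta_i}|\cG_T]^{1/(1-\theta_i)}$, and consider the program
\begin{equation}\label{eq:EG}
\max_{\zeta\in\cD}\Phi(\zeta),\qquad \Phi(\zeta)=\sum_i\EE\big[D_i\log\|\zeta\|_i\big].
\end{equation}
As $1-\theta_i<1$, the map $\|\cdot\|_i$ is concave, increasing, positively homogeneous, and bounded by $\EE[\,\cdot\,|\cG_T]$. Hence $\Phi$ is concave, and the variables $\log^+\|\zeta\|_i$, $\zeta\in\cD$, are uniformly integrable. Moreover, $\Phi(Z_T^\circ)$ is finite, because
\[
\log\|Z^\circ_T\|_i=-\int_0^T(\lambda^B)^TdB-\frac12\int_0^T\|\lambda\|^2ds+\frac{1-\theta_i}2\int_0^T\|\lambda^\perp\|^2ds .
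\]

By Koml\'os' lemma, applied twice, there is a maximizing sequence such that $\zeta^n\to\zeta\in\cD$ and $\sup_n\EE[\zeta^n|\cG_T]<\infty$ almost surely. Then $\limsup_n\|\zeta^n\|_i\le\|\zeta\|_i$. For $\theta_i>1$, this follows from the conditional Fatou lemma, and for $\theta_i<1$, from conditional uniform integrability. The reverse Fatou lemma shows that $\zeta$ solves (\ref{eq:EG}). In particular, $0<\|\zeta\|_i<\infty$, and we can define
\[
c_i=\frac{D_i}{\EE[\zeta^{1-\theta_i}|\cG_T]},\qquad V=\sum_ic_i\zeta^{-\theta_i},\qquad x=\sum_i\EE D_i .
\]

For $\zeta'\in\cD$ and $\varepsilon>0$, we have $(\zeta+\varepsilon\zeta')/(1+\varepsilon)\in\cD$. Therefore $\Phi(\zeta+\varepsilon\zeta')-\Phi(\zeta)\le x\log(1+\varepsilon)$. Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. By concavity and monotone convergence, $\EE[V\zeta']\le x$. The choice $\zeta'=Z^\circ_T$ shows that $V$ is finite, so that $\zeta>0$. By construction, $\EE[V\zeta]=x$.

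Theorem \ref{th:duality} i) gives a wealth process with $X_0=x$ and $X_T\ge V$. Since $\EE[X_T\zeta]\le x$, we have $X_T=V$. By Lemma \ref{le:deflator}, $X$ belongs to an optimal pair with $Z_0=1$ and $Z_T=\zeta$. Lemma \ref{le:extend} completes the proof. \qed

\end{document}
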